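# A sharp lower bound on the number of spurious fixed points of the FastICA algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-unit FastICA algorithm looks for the $2d$ demixing vectors of a mixture of $d$ independent sources among the fixed points, up to sign, of a map of the unit sphere. This map also has spurious fixed points. For the "kurtosis" nonlinearity they are exponentially numerous, but for a general nonlinearity only $O(d^2)$ of them were known to exist. We ask whether another nonlinearity, or a favourable choice of sources, can make them rare. In the first part of the paper, we show that the fixed points at which the algorithm keeps its sign and those at which it flips its sign are linked by a Möbius inversion formula. We deduce that the map, whenever it is well defined, has at least $3^{\lfloor d/2\rfloor}+3^{\lceil d/2\rceil}-2$ fixed points, and at least about half that number of unattractive ones. No symmetry or nondegeneracy is assumed. In the second part, we show that the first number is the exact minimum for every even nonlinearity. We also show that its exponential rate cannot be improved by assuming that all demixing vectors are minimizers of the contrast function.

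## 1. Introduction

Independent component analysis (ICA) [1] is the problem of recovering $d$ independent signals from an unknown linear mixture of them. A standard method is the FastICA algorithm of Hyvärinen and Oja [2, 3]. Its one-unit version, the only one considered here, iterates a map of the unit sphere that is built from a nonlinearity chosen by the user. The $2d$ demixing vectors are fixed points of this map up to sign. All other fixed points are called spurious. They can trap the algorithm or trigger its stopping rule prematurely [4, 5].

The fixed points are well understood when the contrast function is a sum of terms that each involve one source. For "kurtosis" they are known explicitly [5, 6]. With $k$ sub-Gaussian and $d-k$ super-Gaussian sources there are $3^k+3^{d-k}-2$ of them. Robeva [7] described all eigenvectors of orthogonally decomposable tensors, which covers cumulants of higher order. Belkin, Rademacher and Voss [8] treated non-polynomial additive contrasts under a convexity condition.

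The contrasts given by "tanh" and "Gauss" are not additive, and much less is known about them. Wei [5] found that they can have spurious attractive fixed points. He also proved, for a general even nonlinearity, that there is a fixed point between any two orthogonal demixing vectors that are both minimizers or both maximizers of the contrast. This guarantees at most $2d^2$ fixed points, and it is the best general existence result that we know. Later studies concern the validity of the contrast [9] or the sample size needed in high dimension [10, 11].

In this work we ask how few fixed points FastICA can have. Since the count for "kurtosis" comes from additivity, one might hope that a non-additive contrast needs only polynomially many. We show that the minimum is exactly
$$3^{\lfloor d/2\rfloor}+3^{\lceil d/2\rceil}-2 .$$
The bound cannot be obtained by extending Wei's result from pairs to larger sets of sources, because that extension is false already for triples. What does hold is a duality. The indices of the fixed points that keep their sign determine the indices of those that flip it, in such a way that the two families cannot both be small.

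Index arguments on the faces of an orthant are familiar in population dynamics [12]. Our counting step is an uncertainty inequality for Möbius inversion. Inequalities of this kind are known for sparse polynomials [13] and arithmetic functions [14]. The form of ours is modelled on Meshulam's convex hull inequality for finite abelian groups [15], which was conjectured by Tao.

Section 2 recalls the model and the algorithm. Section 3 establishes the duality and the lower bound, for the theoretical and the empirical algorithm. Section 4 studies the models with the fewest fixed points, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Data model and method

We write $[d]=\{1,\dots,d\}$, with $d\ge2$. For $S\subset[d]$, let $\mathbb R^S$ be the subspace of vectors vanishing outside $S$, let $\mathbf 1_S$ be the indicator vector of $S$, and put $\Omega_S=(0,\infty)^S\subset\mathbb R^S$. The *face* of a sign vector $\sigma\in\{-1,0,1\}^d$ is
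$$C_\sigma=\{\mathbf z:\ \operatorname{sign}(z_i)=\sigma_i\text{ for all }i\}.$$
Inclusions need not be strict, and cardinalities may be infinite.

### 2.1. Data model

After centering and whitening, the observed signal is $\mathbf x=\mathbf A\mathbf s$. The matrix $\mathbf A$ is orthogonal, and the sources $s_1,\dots,s_d$ are independent with mean zero and variance one. The demixing vectors are the columns of $\mathbf A$ and their opposites. The algorithm is equivariant under orthogonal changes of coordinates, so we take $\mathbf A=\mathbf I$. The set of demixing vectors is then $\mathbb D=\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$.

### 2.2. FastICA algorithm

Let $G$ be the nonlinearity and $g=G'$. The contrast function on the unit sphere $\mathcal S$ is $\mathcal J(\mathbf w)=\mathbb E[G(\mathbf w^{\mathsf T}\mathbf x)]$. The usual choices of $G(y)$ are $y^4/4$ ("kurtosis"), $-e^{-y^2/2}$ ("Gauss") and $\log\cosh y$ ("tanh"). FastICA iterates the map $\boldsymbol f$ given by
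$$\boldsymbol h(\mathbf w)=\mathbb E\big[g'(\mathbf w^{\mathsf T}\mathbf x)\mathbf w-g(\mathbf w^{\mathsf T}\mathbf x)\mathbf x\big],\qquad \boldsymbol f(\mathbf w)=\frac{\boldsymbol h(\mathbf w)}{\|\boldsymbol h(\mathbf w)\|}. \tag{1}$$

### 2.3. Two kinds of fixed points

**Definition 1.** The sets of *strict* and of *flipping* fixed points are
$$\mathbb F_+=\{\mathbf v\in\mathcal S:\boldsymbol f(\mathbf v)=\mathbf v\},\qquad \mathbb F_-=\{\mathbf v\in\mathcal S:\boldsymbol f(\mathbf v)=-\mathbf v\}.$$
As in [5], $\mathbb F=\mathbb F_+\cup\mathbb F_-$ is the set of fixed points, and $\mathbb L=\{\mathbf v\in\mathbb F:\|\boldsymbol f'(\mathbf v)\|<1\}$ is the set of *attractive* ones.

When $\boldsymbol f$ is defined on all of $\mathcal S$, the set $\mathbb F$ is also the set of critical points of $\mathcal J$ on $\mathcal S$. We write
$$M_d=3^{\lfloor d/2\rfloor}+3^{\lceil d/2\rceil}.$$

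### 2.4. Brouwer degree

Let $U\subset\mathbb R^n$ be open and bounded, let $\Phi:\overline U\to\mathbb R^n$ be continuous, and let $\mathbf y\notin\Phi(\partial U)$. We use the following properties of the integer $\deg(\Phi,U,\mathbf y)$; see [16, Chapter 1].

- It is zero if the equation $\Phi=\mathbf y$ has no solution. It is additive over disjoint open subsets of $U$ that together contain all solutions.
- It is unchanged by deformations of $\Phi$ and $\mathbf y$ that create no solution on $\partial U$. It is also unchanged by taking the product of $\Phi$ with an identity map.
- Replacing $(\Phi,\mathbf y)$ by $(-\Phi,-\mathbf y)$ multiplies it by $(-1)^n$.
- If $\Phi$ is $C^1$ in $U$ and $\det\Phi'\neq0$ at all solutions, it is the sum of the signs of these determinants.

## 3. Strict and flipping fixed points of the FastICA algorithm

### 3.1. Assumptions

We assume the following throughout.

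- $\mathcal B_1$: $G$ is $C^3$, and for some $C,r\ge0$ we have $|g'(y)|+|g''(y)|\le C(1+|y|^r)$ and $\mathbb E|s_i|^{r+2}<\infty$ for all $i$.
- $\mathcal B_2$: $\boldsymbol h(\mathbf w)\ne0$ for all $\mathbf w\in\mathcal S$.

Assumption $\mathcal B_1$ makes $\boldsymbol h$ continuously differentiable. For "tanh" and "Gauss" it holds with $r=0$ and places no further condition on the sources. Assumption $\mathcal B_2$ says that the algorithm is well defined, and it is also a standing assumption of [5]. We do not require $G$ to be even.

### 3.2. Characterization of $\mathbb F_+$ and $\mathbb F_-$

Independence enters the proof of the lower bound only through the next lemma.

**Lemma 2.** *There is a continuous map $\boldsymbol\lambda:\mathcal S\to\mathbb R^d\setminus\{0\}$ such that $h_i(\mathbf w)=w_i\lambda_i(\mathbf w)$ for all $i$, and $\lambda_i(\mathbf w)=0$ whenever $w_i=0$.*

*Proof.* The variable $Y_i=\sum_{j\ne i}w_js_j$ is independent of $s_i$, so $\mathbb E[g(Y_i)s_i]=0$. Moreover,
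$$g(\mathbf w^{\mathsf T}\mathbf s)-g(Y_i)=w_is_i\int_0^1g'(Y_i+tw_is_i)\,dt .$$
Hence $h_i=w_i\lambda_i$ with
$$\lambda_i(\mathbf w)=\mathbb E[g'(\mathbf w^{\mathsf T}\mathbf s)]-\int_0^1\mathbb E\big[s_i^2\,g'(Y_i+tw_is_i)\big]\,dt .$$
This function is continuous by dominated convergence. If $w_i=0$, it equals $(1-\mathbb Es_i^2)\,\mathbb E[g'(Y_i)]=0$. Finally, $\boldsymbol\lambda\ne0$ by $\mathcal B_2$. ∎

Extend $\boldsymbol\lambda$ to $\mathbb R^d$ by $\Lambda(\mathbf z)=\|\mathbf z\|\boldsymbol\lambda(\mathbf z/\|\mathbf z\|)$ and $\Lambda(0)=0$. The map $\Lambda$ is continuous, and for some $c>0$,
$$\|\Lambda(\mathbf z)\|\ge c\|\mathbf z\|,\qquad z_i=0\ \Longrightarrow\ \Lambda_i(\mathbf z)=0. \tag{2}$$
In particular, it restricts to a map $\Lambda^S:\mathbb R^S\to\mathbb R^S$. This restriction depends only on the sources indexed by $S$.

**Lemma 3.** *Let $S\neq\emptyset$. The map $\mathbf z\mapsto\mathbf z/\|\mathbf z\|$ is a bijection from $\{\mathbf z\in\Omega_S:\Lambda^S(\mathbf z)=\pm\mathbf 1_S\}$ onto $\mathbb F_\pm\cap\Omega_S$.*

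*Proof.* A unit vector $\mathbf v\in\Omega_S$ lies in $\mathbb F_\pm$ if and only if $\boldsymbol h(\mathbf v)=\pm\alpha\mathbf v$ for some $\alpha>0$, which is then unique. By Lemma 2 this means $\boldsymbol\lambda(\mathbf v)=\pm\alpha\mathbf 1_S$, that is, $\Lambda^S(\mathbf v/\alpha)=\pm\mathbf 1_S$. ∎

### 3.3. Duality between $\mathbb F_+$ and $\mathbb F_-$

We pass from one equation of Lemma 3 to the other by changing the signs on the right-hand side one at a time. Fix $R>\max(1,\sqrt d/c)$. For disjoint sets $P,Q\subset[d]$ with union $K$, put
$$\delta(P,Q)=\deg\big(\Lambda^K,(0,R)^K,\mathbf 1_P-\mathbf 1_Q\big),\qquad \delta(\emptyset,\emptyset)=1 .$$
By (2), every solution of $\Lambda^K=\mathbf 1_P-\mathbf 1_Q$ in $\overline{\Omega}_K$ lies in the open cube $(0,R)^K$, so the degree is defined.

**Lemma 4.** *If $i\notin P\cup Q$, then*
$$\delta(P\cup\{i\},Q)=\delta(P,Q\cup\{i\})+\delta(P,Q). \tag{3}$$

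*Proof.* Let $K=P\cup Q$, $\mathbf y=\mathbf 1_P-\mathbf 1_Q$ and $U=(0,R)^K\times(-R,R)$, where the last factor is the $i$th coordinate. On $\overline U$ define
$$\Phi(\mathbf z,t)=\begin{cases}\Lambda^{K\cup\{i\}}(\mathbf z,t),&t\ge0,\\ (\Lambda^K(\mathbf z),\,t),&t\le0.\end{cases}$$
By (2) the two formulas agree at $t=0$, so $\Phi$ is continuous.

For $|\tau|\le1$, the equation $\Phi=(\mathbf y,\tau)$ has no solution on $\partial U$. Indeed, if $z_j=0$ then $\Phi_j=0\neq y_j$. If $z_j=R$ or $t=R$, then $\|\Phi\|\ge cR>\sqrt d$. If $t=-R$, the last coordinate of $\Phi$ is less than $-1$. The degrees at $\tau=1$ and $\tau=-1$ are therefore equal.

For $\tau=1$ all solutions have $t>0$, and the degree is $\delta(P\cup\{i\},Q)$. For $\tau=-1$ no solution has $t=0$. The half $t>0$ contributes $\delta(P,Q\cup\{i\})$. On the half $t<0$, the map $\Phi$ is the product of $\Lambda^K$ with the identity, and it contributes $\delta(P,Q)$. ∎

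Define the *indices*
$$\mu(S)=(-1)^{|S|}\delta(S,\emptyset),\qquad \nu(S)=\delta(\emptyset,S).$$
Both equal $1$ at $S=\emptyset$. For $S\ne\emptyset$, Lemma 3 gives
$$\mu(S)\ne0\ \Longrightarrow\ \mathbb F_+\cap\Omega_S\neq\emptyset,\qquad \nu(S)\ne0\ \Longrightarrow\ \mathbb F_-\cap\Omega_S\neq\emptyset. \tag{4}$$
Replacing $G$ by $-G$ exchanges $\mathbb F_+$ with $\mathbb F_-$ and $\mu$ with $\nu$, and it preserves $\mathbb L$.

**Proposition 5.** *For disjoint $P,Q$ with union $K$,*
$$(-1)^{|K|}\sum_{P\subset S\subset K}\mu(S)=\sum_{Q\subset T\subset K}\nu(T). \tag{5}$$
*In particular, $\nu(T)=(-1)^{|T|}\sum_{S\subset T}\mu(S)$ for all $T\subset[d]$.*

*Proof.* Use (3) to remove the elements of $P$ from the first argument of $\delta$, one at a time. This gives
$$\delta(P,Q)=\sum_{B\subset P}\delta(\emptyset,Q\cup B).$$
Using it instead to remove the elements of $Q$ from the second argument gives
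$$\delta(P,Q)=\sum_{B\subset Q}(-1)^{|Q|-|B|}\delta(P\cup B,\emptyset).$$
These are the right and left sides of (5). The last statement is the case $P=\emptyset$. ∎

The other orthants are treated in the same way. For $\varepsilon\in\{\pm1\}^d$, replacing each $s_i$ by $\varepsilon_is_i$ preserves the assumptions and conjugates $\boldsymbol f$ by $\operatorname{diag}(\varepsilon)$. Let $\mu^\varepsilon,\nu^\varepsilon$ be the indices of the new model. If a sign vector $\sigma$ has support $S$ and agrees with $\varepsilon$ on $S$, put $\mu(\sigma)=\mu^\varepsilon(S)$ and $\nu(\sigma)=\nu^\varepsilon(S)$. These numbers involve only the sources in $S$, so they do not depend on the choice of $\varepsilon$. The implications (4) hold for them, with $C_\sigma$ in place of $\Omega_S$.

A face need not contain a fixed point. However, one fixed point of each kind always suffices to reach it.

**Proposition 6.** *For every sign vector $\sigma$ there are $\mathbf u\in\mathbb F_+\cup\{0\}$ and $\mathbf v\in\mathbb F_-\cup\{0\}$, both in $\overline{C}_\sigma$, such that $\mathbf u+\mathbf v\in C_\sigma$.*

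*Proof.* We may assume $C_\sigma=\Omega_K$. Since $\mu(\emptyset)=1$, there is a set $P\subset K$ that is maximal for inclusion among those with $\mu(P)\ne0$. With $Q=K\setminus P$, the left side of (5) is $\pm\mu(P)\neq0$. Hence $\nu(T)\ne0$ for some $T$ with $P\cup T=K$. Choose $\mathbf u\in\Omega_P$ and $\mathbf v\in\Omega_T$ by (4), taking the zero vector for an empty set. ∎

Thus some fixed point mixes at least half of the sources. If there is no flipping fixed point, then each of the $3^d-1$ nonzero faces contains a strict one.

**Remark 7.** Iterating (3) also gives $\sum_{Q\subset K}(-1)^{|Q|}\delta(K\setminus Q,Q)=1$. So every nonzero face contains a unit vector $\mathbf w$ with $\boldsymbol f(\mathbf w)=\mathbf D\mathbf w$ for some diagonal sign matrix $\mathbf D$. If the sources have symmetric distributions, $\boldsymbol f$ commutes with $\mathbf D$, and hence $\boldsymbol f(\boldsymbol f(\mathbf w))=\mathbf w$. In that case every nonzero face without a fixed point contains a point of period two.

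### 3.4. Number of fixed points

The sign of an index carries information about attractiveness.

**Lemma 8.** *Let $\sigma\ne0$. If $\mu(\sigma)>0$, then $C_\sigma$ contains a point of $\mathbb F_+\setminus\mathbb L$. If $\nu(\sigma)>0$, then it contains a point of $\mathbb F_-\setminus\mathbb L$.*

*Proof.* It suffices to treat $\mu$ and $C_\sigma=\Omega_S$. Put $\boldsymbol H(\mathbf z)=\|\mathbf z\|^2\boldsymbol h(\mathbf z/\|\mathbf z\|)$, so that $H_i(\mathbf z)=z_i\Lambda_i(\mathbf z)$. We regard $\boldsymbol H$ as a map of $\mathbb R^S$. Both $\boldsymbol H$ and $\Lambda^S$ are $C^1$ on $\Omega_S$.

Let $\mathbf z\in\Omega_S$ satisfy $\Lambda^S(\mathbf z)=\mathbf 1_S$, and put $\mathbf v=\mathbf z/\|\mathbf z\|$. Then $\boldsymbol H(\mathbf z)=\mathbf z$ and $\|\boldsymbol h(\mathbf v)\|=1/\|\mathbf z\|$. By homogeneity, $\boldsymbol H'(\mathbf z)\mathbf v=2\mathbf v$. For $\mathbf u\in E=\mathbf v^\perp\cap\mathbb R^S$ we have $\boldsymbol H'(\mathbf z)\mathbf u=\|\mathbf z\|\boldsymbol h'(\mathbf v)\mathbf u$, whose projection on $E$ is $\boldsymbol f'(\mathbf v)\mathbf u$. So $\boldsymbol H'(\mathbf z)$ is block triangular, and
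$$\det\big(\mathbf I-\boldsymbol H'(\mathbf z)\big)=-\det\big(\mathbf I-\boldsymbol f'(\mathbf v)|_E\big). \tag{6}$$
This number is negative when $\mathbf v$ is attractive.

On the other hand, $\mathbf I-\boldsymbol H'(\mathbf z)=-\operatorname{diag}(\mathbf z)\,(\Lambda^S)'(\mathbf z)$, and $\mu(S)$ is the degree of $-\Lambda^S$ at $-\mathbf 1_S$. If all points of $\mathbb F_+\cap\Omega_S$ were attractive, each would contribute $-1$ to this degree, and we would have $\mu(S)\le0$. ∎

It remains to show that two functions related as in Proposition 5 cannot both be sparse. For a real function $a$ on the subsets of $[n]$, define
$$a^*(T)=(-1)^{|T|}\sum_{S\subset T}a(S),\qquad W_\pm(a)=\sum_{S:\ \pm a(S)>0}2^{|S|},$$
and let $b_\pm(k)=\big(3^k\pm(-1)^k\big)/2$.

**Lemma 9.** *If $a(\emptyset)>0$, there is a $k\in\{0,\dots,n\}$ such that, for both signs,*
$$W_\pm(a)\ge b_\pm(k),\qquad W_\pm(a^*)\ge b_\pm(n-k).$$

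*Proof.* See Appendix A. ∎

Proposition 5 and Lemmas 8 and 9 now give the main result.

**Theorem 10.** *Under $\mathcal B_1$ and $\mathcal B_2$, there is a probability vector $(\pi_0,\dots,\pi_d)$ such that*
$$1+|\mathbb F_+|\ge\sum_k\pi_k3^k,\qquad 1+|\mathbb F_-|\ge\sum_k\pi_k3^{d-k}. \tag{7}$$
*Consequently,*
$$(1+|\mathbb F_+|)(1+|\mathbb F_-|)\ge3^d,\qquad |\mathbb F|\ge M_d-2 . \tag{8}$$
*The unattractive fixed points satisfy*
$$|\mathbb F\setminus\mathbb L|\ \ge\ b_+(\lfloor d/2\rfloor)+b_+(\lceil d/2\rceil)-2\ \ge\ \tfrac12M_d-3 . \tag{9}$$

*Proof.* For each $\varepsilon\in\{\pm1\}^d$ we have $\mu^\varepsilon(\emptyset)=1$ and $\nu^\varepsilon=(\mu^\varepsilon)^*$. Let $k(\varepsilon)$ be given by Lemma 9, and let $\pi_k$ be the proportion of $\varepsilon$ with $k(\varepsilon)=k$.

A sign vector with support $S$ agrees on $S$ with exactly $2^{d-|S|}$ vectors $\varepsilon$. Therefore
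$$\begin{aligned}\#\{\sigma:\pm\mu(\sigma)>0\}&=2^{-d}\sum_\varepsilon W_\pm(\mu^\varepsilon)\ge\sum_k\pi_kb_\pm(k),\\ \#\{\sigma:\pm\nu(\sigma)>0\}&=2^{-d}\sum_\varepsilon W_\pm(\nu^\varepsilon)\ge\sum_k\pi_kb_\pm(d-k).\end{aligned} \tag{10}$$
Add the two signs in each line and use $b_+(k)+b_-(k)=3^k$. The faces are disjoint, and by (4) every $\sigma\neq0$ counted here supplies a fixed point of the corresponding kind. This proves (7).

The first inequality of (8) follows from (7) by the Cauchy–Schwarz inequality. The second follows because $3^k+3^{d-k}\ge M_d$ for every integer $k$.

Finally, Lemma 8 and (10) give
$$|\mathbb F\setminus\mathbb L|+2\ge\sum_k\pi_k\big(b_+(k)+b_+(d-k)\big).$$
The increments $b_+(k+1)-b_+(k)=2b_-(k)$ are nondecreasing. So $b_+(k)+b_+(d-k)$ is smallest at $k=\lfloor d/2\rfloor$, which proves (9). ∎

For example, with $20$ sources there are $40$ demixing vectors and at least $118\,096$ fixed points, of which at least $59\,048$ are unattractive.

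**Remark 11.** Inequalities (7) and (8) use only the conclusion of Lemma 2. They therefore extend to contrasts $\Theta(\mathcal J_1,\dots,\mathcal J_n)$ built from several nonlinearities and a $C^1$ function $\Theta$, such as the usual approximations of negentropy. It suffices to take $\boldsymbol h=\sum_j(\partial_j\Theta)\,\boldsymbol h_j$. If this field does not vanish on $\mathcal S$, the contrast has at least $M_d-2$ critical points.

### 3.5. Practical situation

Let $\mathbf x(1),\dots,\mathbf x(N)$ be independent observations, with sample mean $\bar{\mathbf x}$ and sample covariance $\mathbf C_N$. Define $\widehat{\boldsymbol h}$ and $\widehat{\boldsymbol f}$ by replacing the expectation in (1) with the average over the whitened data $\mathbf C_N^{-1/2}(\mathbf x(t)-\bar{\mathbf x})$. Define $\widehat{\mathbb F}_\pm$, $\widehat{\mathbb F}$ and $\widehat{\mathbb L}$ accordingly.

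The empirical sources are not exactly independent, so Lemma 2 no longer applies. The fixed points that we have counted survive nonetheless, because their indices are nonzero.

**Theorem 12.** *Under $\mathcal B_1$ and $\mathcal B_2$, almost surely, for all sufficiently large $N$ the map $\widehat{\boldsymbol f}$ is defined on $\mathcal S$ and (7)–(9) hold for $\widehat{\mathbb F}_\pm$, $\widehat{\mathbb F}$ and $\widehat{\mathbb L}$.*

*Proof.* See Appendix B. ∎

## 4. Investigation of the models with the fewest fixed points

### 4.1. The case of equality

Say that a model is *split along* $P\subset[d]$ if both of the following hold:

- $\mathbb F_+$ consists of exactly one point in each nonzero face with support in $P$;
- $\mathbb F_-$ consists of exactly one point in each nonzero face with support in $[d]\setminus P$.

**Example 1** (see [5, 6]). For "kurtosis", $\lambda_i(\mathbf w)=-\kappa_iw_i^2$, where $\kappa_i=\mathbb Es_i^4-3$. Assumption $\mathcal B_2$ says that no $\kappa_i$ is zero. A unit vector is a fixed point exactly when $\kappa_iw_i^2$ is constant on its support. The model is therefore split along $\{i:\kappa_i<0\}$.

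This is the only configuration that attains the product bound.

**Proposition 13.** *We have $(1+|\mathbb F_+|)(1+|\mathbb F_-|)=3^d$ if and only if the model is split along some $P$.*

*Proof.* A split model clearly gives equality. Conversely, Proposition 6 assigns distinct pairs $(\mathbf u,\mathbf v)$ to the $3^d$ sign vectors, since $\sigma=\operatorname{sign}(\mathbf u+\mathbf v)$. In the case of equality, every pair in $(\mathbb F_+\cup\{0\})\times(\mathbb F_-\cup\{0\})$ is used. Hence $(\mathbf u,\mathbf v)\mapsto\operatorname{sign}(\mathbf u+\mathbf v)$ is a bijection, and $u_iv_i\ge0$ for all pairs and all $i$.

The fixed points $\mathbf e_i$ and $-\mathbf e_i$ must then be of the same kind. Let $P=\{i:\pm\mathbf e_i\in\mathbb F_+\}$. Applying $u_iv_i\ge0$ to pairs containing $\pm\mathbf e_i$ shows that $\mathbb F_+\subset\mathbb R^P$ and $\mathbb F_-\subset\mathbb R^{[d]\setminus P}$. Bijectivity now says that the model is split along $P$. ∎

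### 4.2. Impact of the nonlinearity

The minimum does not depend on which even nonlinearity is used.

**Theorem 14.** *Let $G$ be even, not a polynomial of degree at most two, and satisfy the smoothness and growth conditions of $\mathcal B_1$. For every $k\in\{0,\dots,d\}$ there are non-Gaussian sources for which $\mathcal B_1$ and $\mathcal B_2$ hold and*
$$|\mathbb F_+|=3^k-1,\qquad|\mathbb F_-|=3^{d-k}-1 .$$
*Hence, for each such $G$, the minimum number of spurious fixed points over all sources satisfying $\mathcal B_1$ and $\mathcal B_2$ is exactly $M_d-2-2d$.*

*Proof.* The sources are constructed in Appendix C. The last statement follows from Theorem 10 and the case $k=\lfloor d/2\rfloor$. ∎

### 4.3. Demixing vectors of a single kind

Suppose that $\mathbb D\subset\mathbb F_+$, so that all demixing vectors are local minimizers of $\mathcal J$ [5]. For "kurtosis" there are then $3^d-1$ fixed points. For a general even nonlinearity, every face involving two sources contains one [5, Section 4.1]. One might expect the same of every face. The following example shows that the total can stay within a factor $d+2$ of $M_d$.

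**Example 2.** Take $g(y)=y^5$ and symmetric sources. Write $\xi_i=w_i^2$. Expanding (1) in powers of $w_is_i$ gives
$$\lambda_i(\mathbf w)=\xi_i\Big[(5\,\mathbb Es_i^4-\mathbb Es_i^6)\,\xi_i+10\,(3-\mathbb Es_i^4)(1-\xi_i)\Big].$$
Let $n$ sources, of *type 1*, take the values $\pm2$ with probability $1/8$ each. Let the other $d-n$ sources, of *type 2*, take the values $\pm\sqrt2$ with probability $1/4$ each. In both cases the remaining mass is at $0$. According to the type, $\lambda_i$ equals
$$\phi_1(\xi_i)=\xi_i(14\xi_i-10)\qquad\text{or}\qquad\phi_2(\xi_i)=\xi_i(10-4\xi_i).$$
A zero of $\boldsymbol\lambda$ would need all $\xi_i\in\{0,5/7\}$, which contradicts $\sum_i\xi_i=1$. So $\mathcal B_2$ holds. Since $\phi_1(1)=4$ and $\phi_2(1)=6$, we have $\mathbb D\subset\mathbb F_+$.

*Strict fixed points.* A source of type 1 in the support needs $\xi_i>5/7$, so there is at most one. The sources of type 2 in the support have equal $\xi_i$, because $\phi_2$ is increasing on $[0,1]$. For one source of type 1 and $l\ge1$ sources of type 2, we must solve
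$$\phi_1(\xi)=\phi_2\big((1-\xi)/l\big),\qquad 5/7<\xi<1 .$$
The left side increases from $0$ and the right side decreases to $0$, so there is exactly one root. Thus each nonzero face involving at most one source of type 1 contains exactly one strict fixed point, and
$$|\mathbb F_+|=(2n+1)\,3^{d-n}-1 .$$

*Flipping fixed points.* Since $\phi_2\ge0$ on $[0,1]$, the support consists of $l$ sources of type 1, all with $\xi_i<5/7$. For each $l\ge2$, one solution is $\xi_i=1/l$. In any other solution, $j$ of the $\xi_i$ equal $5/7-\eta$ and the others equal $\eta$, where $1\le j<l$ and $0<\eta<5/14$. The constraint $\sum_i\xi_i=1$ becomes
$$\tfrac57\,j+(l-2j)\eta=1 .$$
The case $j\ge3$ is impossible, since $3\cdot\frac5{14}>1$. The case $j=2$ forces $l=3$ and $\eta=3/7>5/14$. The case $j=1$ has exactly one admissible $\eta$ for each $l\ge3$, and none for $l=2$. A face therefore contains one flipping fixed point if $l=2$, and $l+1$ of them if $l\ge3$. Summing over faces,
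$$|\mathbb F_-|=4\binom n2+\sum_{l\ge3}(l+1)2^l\binom nl=(2n+3)\,3^{n-1}-4n^2-1 .$$

For $n=\lceil d/2\rceil$ we obtain $|\mathbb F|\le(d+2)M_d$. For $d=3$ and $n=2$ there are $18$ fixed points, and none of them involves all three sources.

## 5. Conclusion

The strict and the flipping fixed points of FastICA are tied together by the duality (5). As a consequence, a well-defined FastICA map has at least $3^{\lfloor d/2\rfloor}+3^{\lceil d/2\rceil}-2$ fixed points, and the bound persists for large samples. It is attained by "kurtosis" when sub-Gaussian and super-Gaussian sources are as nearly equal in number as possible, and by every even nonlinearity for suitable sources. The exponential number of spurious fixed points is thus forced by independence, and no choice of nonlinearity removes it.

For the unattractive fixed points alone, our answer is less complete. Since $\mathbb L=\mathbb D$ for "kurtosis" [5, 6], their minimum number lies between the bound (9) and $M_d-2-2d$. These agree for $d\le4$ and differ by a factor of about two for large $d$.

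## Appendix A. Proof of Lemma 9

By Möbius inversion, $a^{**}=a$. Also $a^*(\emptyset)=a(\emptyset)$, so the statement is symmetric in $a$ and $a^*$. The numbers $b_\pm$ satisfy
$$b_+(0)=1,\qquad b_-(0)=0,\qquad b_\pm(k+1)=b_\pm(k)+2b_\mp(k).$$
In particular, they are nondecreasing in $k$.

We use induction on $n$. For $n=0$, take $k=0$. For $n\ge1$, write $e=a^*$, and for $S\subset[n-1]$ put
$$a_0(S)=a(S),\quad a_1(S)=-a(S\cup\{n\}),\quad e_0(S)=e(S),\quad e_1(S)=-e(S\cup\{n\}).$$
The definition of the transform gives $e_0=a_0^*$ and $e_1=a_0^*-a_1^*$. Hence
$$a_0^*=e_0,\qquad a_1^*=e_0-e_1 . \tag{11}$$
At the empty set this yields $a_1(\emptyset)+e_1(\emptyset)=a(\emptyset)>0$. Exchanging $a$ and $e$ if necessary, we may assume $a_1(\emptyset)>0$.

The induction hypothesis now applies to both $a_0$ and $a_1$, and gives integers $k_0$ and $k_1$. Let $k=\min(k_0,k_1)$. Then
$$W_\pm(a)=W_\pm(a_0)+2W_\mp(a_1)\ge b_\pm(k)+2b_\mp(k)=b_\pm(k+1).$$
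By (11), $\pm a_1^*(T)>0$ implies $\pm e_0(T)>0$ or $\mp e_1(T)>0$. Therefore
$$W_\pm(e)=W_\pm(e_0)+2W_\mp(e_1)\ge\max\big(W_\pm(a_0^*),W_\pm(a_1^*)\big)\ge b_\pm(n-1-k).$$
The integer $k+1$ has the required properties. ∎

## Appendix B. Proof of Theorem 12

### B.1. Uniform convergence

Consider the integrand of (1) with $\mathbf x$ replaced by $\mathbf B(\mathbf x-\mathbf m)$. It is continuous in $(\mathbf w,\mathbf B,\mathbf m)$. On compact parameter sets it is bounded by a multiple of $1+\|\mathbf x\|^{r+2}$, which is integrable.

For an integrand that is continuous in a compact parameter and has an integrable envelope, sample averages converge uniformly to the expectation, almost surely [17]. Since $\mathbf C_N^{-1/2}\to\mathbf I$ and $\bar{\mathbf x}\to0$, it follows that $\widehat{\boldsymbol h}\to\boldsymbol h$ uniformly on $\mathcal S$, almost surely. By $\mathcal B_2$, the map $\widehat{\boldsymbol f}$ is defined on $\mathcal S$ for large $N$.

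### B.2. Persistence of the indices

Let $\boldsymbol H$ be as in the proof of Lemma 8, now regarded as a map of $\mathbb R^d$. Define $\widehat{\boldsymbol H}$ from $\widehat{\boldsymbol h}$ in the same way. For $\sigma\ne0$ with support $S$, the set
$$Z_\sigma=\{\mathbf z\in C_\sigma:\Lambda(\mathbf z)=\mathbf 1_S\}$$
is compact by (2). The radial projections of these sets on $\mathcal S$ are compact and pairwise disjoint.

Suppose $\mu(\sigma)\neq0$. After a change of signs, $C_\sigma=\Omega_S$. Choose a bounded neighbourhood $U_\sigma=V\times(-\eta,\eta)^{[d]\setminus S}$ of $Z_\sigma$, where $V$ is open in $\mathbb R^S$ and $\overline V\subset\Omega_S$. Take these neighbourhoods so small that their radial projections are pairwise disjoint, and that $\Lambda_i<1$ on $\overline U_\sigma$ for $i\notin S$. The latter is possible by (2).

Write $\mathbf z=(\mathbf z',\mathbf z'')$ with $\mathbf z'\in\mathbb R^S$. For $\theta\in[0,1]$ put
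$$\Phi_\theta(\mathbf z)_i=\begin{cases}\big((1-\theta)z_i+\theta\big)\big(1-\Lambda_i(\mathbf z',(1-\theta)\mathbf z'')\big),&i\in S,\\ z_i\big(1-(1-\theta)\Lambda_i(\mathbf z)\big),&i\notin S.\end{cases}$$
At a zero of $\Phi_\theta$ in $\overline U_\sigma$, the second line gives $\mathbf z''=0$. The first line then gives $\mathbf z\in Z_\sigma$. So there is no zero on $\partial U_\sigma$. Since $\Phi_0(\mathbf z)=\mathbf z-\boldsymbol H(\mathbf z)$ and $\Phi_1(\mathbf z)=(\mathbf 1_S-\Lambda^S(\mathbf z'),\mathbf z'')$, we get
$$\deg(\mathrm{id}-\boldsymbol H,U_\sigma,0)=\mu(\sigma).$$

By B.1, the same equality holds for $\widehat{\boldsymbol H}$ when $N$ is large. Thus $\widehat{\boldsymbol H}$ has a fixed point in $U_\sigma$, and its radial projection lies in $\widehat{\mathbb F}_+$.

The derivation of (6) used only homogeneity, so (6) holds for $\widehat{\boldsymbol H}$ and $\widehat{\boldsymbol f}$ on $\mathbb R^d$. If all the fixed points obtained from $U_\sigma$ were attractive, the degree would be negative. Hence one of them is unattractive when $\mu(\sigma)>0$.

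Different sign vectors give different points. Replacing $G$ by $-G$ gives the same conclusions for $\nu$ and $\widehat{\mathbb F}_-$. The theorem now follows from (10), as in the proof of Theorem 10. ∎

## Appendix C. Proof of Theorem 14

### C.1. Choice of the sources

Let $Z,Z_1,\dots,Z_d$ be independent standard Gaussian variables. The function $u(a,\tau)=\mathbb E[G(a+\sqrt\tau Z)]$ is $C^\infty$ for $\tau>0$ and satisfies $\partial_\tau u=\frac12\partial_a^2u$. The numbers
$$c_n=\partial_a^nu(0,1)=\mathbb E[G(Z)\,\mathrm{He}_n(Z)]$$
are the Hermite coefficients of $G$. The Hermite polynomials are complete, and $G$ is even and not quadratic. Hence $c_m\ne0$ for some even $m\ge4$.

The Gauss–Hermite rule with $m+1$ nodes $\zeta_0,\dots,\zeta_m$ is a probability law with positive weights, and its first $m$ moments are those of $Z$. Add $\gamma/\prod_{l\ne j}(\zeta_j-\zeta_l)$ to the weight of each $\zeta_j$. The added functional is $\gamma$ times the divided difference of order $m$. It vanishes on polynomials of degree less than $m$ and takes the value $\gamma$ on $y^m$. For small $\gamma$ of either sign, the new weights still form a probability law.

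We can therefore choose independent bounded variables $y_1,\dots,y_d$, also independent of the Gaussian variables, with two properties. Their moments of order less than $m$ are those of $Z$. The numbers
$$\beta_i=-\frac{c_m}{(m-1)!}\big(\mathbb Ey_i^m-\mathbb EZ^m\big)$$
are positive for $i\le k$ and negative for $i>k$.

For $0<t<1$, take $s_i=ty_i+\sqrt{1-t^2}\,Z_i$. These sources are standardized and non-Gaussian, and all their moments are finite. Let $\boldsymbol h_t$ and $\boldsymbol f_t$ be the corresponding maps.

### C.2. The limit $t\to0$

For $\|\mathbf z\|<1$, put $\Psi(\mathbf z)=\mathbb E[u(\mathbf z^{\mathsf T}\mathbf y,1-\|\mathbf z\|^2)]$. This function is $C^\infty$. For $\mathbf w\in\mathcal S$, the heat equation gives
$$\nabla\Psi(t\mathbf w)=\mathbb E[g(\mathbf w^{\mathsf T}\mathbf s)\mathbf y]-t\,\mathbb E[g'(\mathbf w^{\mathsf T}\mathbf s)]\,\mathbf w ,$$
and Gaussian integration by parts gives
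$$\mathbb E[g(\mathbf w^{\mathsf T}\mathbf s)\mathbf s]=t\,\mathbb E[g(\mathbf w^{\mathsf T}\mathbf s)\mathbf y]+(1-t^2)\,\mathbb E[g'(\mathbf w^{\mathsf T}\mathbf s)]\,\mathbf w .$$
It follows that $\boldsymbol h_t(\mathbf w)=-t\,\nabla\Psi(t\mathbf w)$.

By the heat equation again, the homogeneous part of degree $n$ in the Taylor expansion of $\Psi$ at $0$ is
$$c_n\sum_{j+2l=n}\frac{\mathbb E(\mathbf z^{\mathsf T}\mathbf y)^j}{j!}\,\frac{(-\|\mathbf z\|^2/2)^l}{l!}.$$
This is $c_n$ times the part of degree $n$ of
$$\prod_i\mathbb E\big[e^{z_iy_i-z_i^2/2}\big]=\prod_i\Big(1+\frac{\mathbb Ey_i^m-\mathbb EZ^m}{m!}\,z_i^m+O(|z_i|^{m+1})\Big).$$
Hence $\Psi(\mathbf z)$ equals $c_0-\frac1m\sum_i\beta_iz_i^m$ plus a smooth function whose derivatives of order at most $m$ vanish at $0$. Therefore, as $t\to0$,
$$t^{-m}\boldsymbol h_t\to\boldsymbol h_0\quad\text{in }C^1(\mathcal S),\qquad\text{where }\ \boldsymbol h_0(\mathbf w)=(\beta_iw_i^{m-1})_{i\in[d]}.$$
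The field $\boldsymbol h_0$ has no zero on $\mathcal S$. So $\mathcal B_2$ holds for small $t$, and $\boldsymbol f_t\to\boldsymbol f_0=\boldsymbol h_0/\|\boldsymbol h_0\|$ in $C^1(\mathcal S)$.

### C.3. Count of the fixed points

A unit vector $\mathbf v$ is fixed by $\pm\boldsymbol f_0$ exactly when $\pm\beta_i|v_i|^{m-2}$ is a positive constant on its support $S$. Thus $\boldsymbol f_0$ fixes $3^k-1$ points and $-\boldsymbol f_0$ fixes $3^{d-k}-1$ points.

At such a point, the derivative of $\pm\boldsymbol f_0$ on the tangent space is $m-1$ times the identity on $\mathbf v^\perp\cap\mathbb R^S$, and zero on $\mathbb R^{[d]\setminus S}$. So $1$ is not an eigenvalue. By the inverse function theorem, each of these points has a neighbourhood containing exactly one point fixed by $\pm\boldsymbol f_t$, for all small $t$. By compactness and uniform convergence, there are no others. ∎

## References

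[1] P. Comon, Independent component analysis, a new concept?, *Signal Processing* 36 (1994), 287–314.

[2] A. Hyvärinen and E. Oja, A fast fixed-point algorithm for independent component analysis, *Neural Computation* 9 (1997), 1483–1492.

[3] A. Hyvärinen, Fast and robust fixed-point algorithms for independent component analysis, *IEEE Trans. Neural Networks* 10 (1999), 626–634.

[4] P. Tichavský, Z. Koldovský and E. Oja, Performance analysis of the FastICA algorithm and Cramér–Rao bounds for linear independent component analysis, *IEEE Trans. Signal Processing* 54 (2006), 1189–1203.

[5] T. Wei, A study of the fixed points and spurious solutions of the FastICA algorithm, arXiv:1408.6693.

[6] S. C. Douglas, On the convergence behavior of the FastICA algorithm, *Proc. 4th Int. Symp. on Independent Component Analysis and Blind Signal Separation*, 2003.

[7] E. Robeva, Orthogonal decomposition of symmetric tensors, arXiv:1409.6685.

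[8] M. Belkin, L. Rademacher and J. Voss, Eigenvectors of orthogonally decomposable functions, arXiv:1411.1420.

[9] J. Miettinen, K. Nordhausen, H. Oja, S. Taskinen and J. Virta, The squared symmetric FastICA estimator, arXiv:1512.05534.

[10] A. Auddy and M. Yuan, Large dimensional independent component analysis: statistical optimality and computational tractability, arXiv:2303.18156.

[11] F. Ricci, L. Bardone and S. Goldt, Feature learning from non-Gaussian inputs: the case of independent component analysis in high dimensions, arXiv:2503.23896.

[12] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*, Cambridge University Press, 1998.

[13] M. Karpinski and M. Luby, Approximating the number of zeroes of a GF[2] polynomial, *J. Algorithms* 14 (1993), 280–287.

[14] P. Pollack and C. Sanna, Uncertainty principles connected with the Möbius inversion formula, arXiv:1211.0189.

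[15] R. Meshulam, An uncertainty inequality for finite abelian groups, arXiv:math/0312407.

[16] K. Deimling, *Nonlinear Functional Analysis*, Springer, 1985.

[17] R. I. Jennrich, Asymptotic properties of non-linear least squares estimators, *Ann. Math. Statist.* 40 (1969), 633–643.
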